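# Idempotent Conjunctive Combination of Belief Functions with Ignorance as Neutral Element: Continuous Associative Rules Exist, but None Is Lipschitz or Semialgebraic

Claude

*Autonomous unpublished manuscript*

**Abstract**

The unnormalized Dempster's rule has the vacuous belief function as neutral element but is not idempotent. The opposite holds for the cautious rule. Pichon and Denœux showed that no rule acting pointwise on conjunctive weights has both properties. This article removes the assumption on the form of the rule. Call a rule *prudent* if it is associative, idempotent and continuous, has the vacuous belief function as neutral element, and is conjunctive, in the sense that it never increases a commonality or decreases the conflict. For rules defined on all belief functions over a finite frame with at least two elements, we prove that (1) prudent rules exist, (2) each of them responds to a varying Bayesian input as a devil's staircase, and (3) none of them is Lipschitz, semialgebraic, or definable in an o-minimal structure. For rules defined only on nondogmatic belief functions, Lipschitz prudent rules are again impossible. So are definable ones, on two-element frames and, under a closure condition, on larger frames.

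**Keywords:** Transferable Belief Model, Dempster–Shafer theory, Cautious rule, Idempotence, Impossibility theorem, Topological semilattices.

## 1 Introduction

In the theory of belief functions [3, 13], and in particular in the Transferable Belief Model (TBM) [15], reliable pieces of evidence are normally pooled with the unnormalized Dempster's rule, or TBM conjunctive rule. This rule is associative, so that sources can be processed as they arrive. A totally ignorant source leaves the result unchanged. However, evidence received twice is counted twice. When sources may overlap, an idempotent rule is wanted instead.

Several such rules have been proposed. Kennes [9] defined a conjunction of separable belief functions. The cautious rule of Denœux [4] takes the minimum of the weights in Smets's canonical decomposition [14], and applies to all nondogmatic belief functions. It is associative, but combining a belief function with total ignorance may change it. Cattaneo [1, 2] considered rules obtained by intersecting dependent random sets, and pointed out that idempotence and associativity clash in that setting. Destercke and Dubois [5] showed that the minimum rule of possibility theory cannot always be extended to belief functions. The rules of Klein, Destercke and Colot [10] minimize a distance. They are conjunctive and idempotent, but only quasi-associative. Recently, Zhou et al. [18] obtained rules with a vacuous neutral element by applying t-norms to a new representation of belief functions.

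Pichon and Denœux [12] explained the defect of the cautious rule within the class of rules that combine weights pointwise. Among the members of this class for which ignorance is neutral, the TBM conjunctive rule is the least committed, and none is idempotent [12, Corollary 1 and proof of Proposition 7]. This leaves open whether the choice between idempotence and neutrality is imposed by the weights or by conjunctive combination itself.

We answer this question for continuous associative rules of any form, and the answer has two sides. A rule with all the desired properties exists on every finite frame, and it even handles dogmatic belief functions. But every such rule on the set of all belief functions is singular. When a Bayesian input varies and the other input is fixed with positive masses, the output is locally constant on a dense open set, like Cantor's function. Such a rule cannot be Lipschitz. Nor can it be specified by finitely many arithmetic operations, minima, logarithms, exponentials, case distinctions and finite-dimensional optimizations. On two-element frames, this last conclusion persists when dogmatic inputs are excluded, as they are for the cautious rule. Thus no other decomposition, distance or t-norm can yield a formula with all these properties.

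Section 2 fixes the notation. Section 3 presents the impossibility results, and Section 4 constructs a rule. Section 5 concludes. The longer proofs are given in two appendices.

## 2 Fundamental Concepts

### 2.1 Basic Definitions and Notations

Throughout, $\Omega$ is a finite frame containing two distinct elements $a$ and $b$. A *basic belief assignment* (BBA) is a map $m:2^\Omega\to[0,1]$ with total mass 1. Its *focal sets* are the sets of positive mass. Its *commonality function* and its *conflict* are

$$q(A)=\sum_{B\supseteq A}m(B),\qquad c(m)=m(\emptyset).$$

The function $q$ determines $m$. A BBA is *normal* if $c(m)=0$, *dogmatic* if $m(\Omega)=0$, and *positive* if every subset of $\Omega$ is focal. The *vacuous* BBA $m_\Omega$ gives mass 1 to $\Omega$.

We write $\mathcal M$ for the set of all BBAs and $\mathcal N$ for the set of nondogmatic ones. Distances are measured by

$$\|m-m'\|=\tfrac12\sum_A|m(A)-m'(A)|,$$

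which bounds each $|m(A)-m'(A)|$.

Let $\Delta$ be the triangle of BBAs whose focal sets are among $\emptyset$, $\{a\}$ and $\{b\}$. Its normal elements are the Bayesian BBAs $y_p$, $p\in[0,1]$, defined by $y_p(\{a\})=p$ and $y_p(\{b\})=1-p$.

### 2.2 Informational Orderings and Conjunctive Rules

A BBA $m$ is a *specialization* of $m'$, written $m\sqsubseteq_s m'$, if it is obtained by redistributing each mass $m'(A)$ among subsets of $A$ [7]. Our negative results use a weaker relation:

$$m\sqsubseteq m'\iff q\le q'\ \text{ and }\ c(m)\ge c(m').$$

This is a closed partial order. It is implied by $\sqsubseteq_s$, and also by the commonality and plausibility orderings of [7] taken together.

The TBM conjunctive rule is given by

$$(m_1\odot m_2)(A)=\sum_{B\cap C=A}m_1(B)m_2(C).$$

A nondogmatic BBA is also determined by its weights

$$w(A)=\prod_{B\supseteq A}q(B)^{(-1)^{|B|-|A|+1}},\qquad A\ne\Omega.$$

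The rule $\odot$ multiplies the weights, whereas the cautious rule takes their minimum. Both rules return a specialization of each input [4].

### 2.3 Regularity of Rules

A rule is *$L$-Lipschitz* if it is so in each argument. It is *definable* if its graph is definable in an o-minimal expansion of the real field [16].

Semialgebraic rules, including the two above, are definable. By Wilkie's theorem [17], so is every rule described by a finite formula involving real constants, arithmetic, $\exp$, $\ln$, inequalities, logical connectives and quantifiers over real variables. This covers rules defined by optimization problems written in those terms.

We use the following standard facts [16, Chapters 3, 4 and 7].

- **(O1)** A definable map on an open subset of $\mathbb R^n$ is $C^1$ outside a relatively closed definable set of dimension less than $n$.
- **(O2)** A nonempty definable set $Y\subseteq\mathbb R^n$ satisfies $\dim(\overline Y\setminus Y)<\dim Y$, and its boundary has dimension less than $n$. Definable sets of dimension 0 are finite.
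- **(O3)** Every nonempty definable set has a nonempty relatively open subset homeomorphic to some $\mathbb R^k$, $k\ge0$.

## 3 Irregularity of Prudent Rules

The following definition collects the advantages of the TBM conjunctive rule and of the cautious rule.

**Definition 1.** *Let $\mathcal D$ be $\mathcal M$ or $\mathcal N$. A map $*:\mathcal D\times\mathcal D\to\mathcal D$ is a prudent rule on $\mathcal D$ if it has the following properties:*

- *(P1) Associativity: $(m_1*m_2)*m_3=m_1*(m_2*m_3)$;*
- *(P2) Idempotence: $m*m=m$;*
- *(P3) Neutrality of ignorance: $m*m_\Omega=m_\Omega*m=m$;*
- *(P4) Conjunctivity: $m_1*m_2\sqsubseteq m_1$ and $m_1*m_2\sqsubseteq m_2$;*
- *(P5) Continuity on $\mathcal D\times\mathcal D$.*

The TBM conjunctive rule lacks only (P2), and the cautious rule lacks only (P3). Commutativity need not be required.

**Proposition 1.** *Prudent rules are commutative.*

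*Proof.* By (P1), (P2) and (P4), we have $m_1*m_2=m_1*(m_2*m_1)*m_2\sqsubseteq m_2*m_1$. The reverse inequality follows by exchanging the indices. □

### 3.1 Rules Defined for All Belief Functions

**Theorem 1.** *Let $*$ be a prudent rule on $\mathcal M$.*

1. *For every positive BBA $e$, the map $\psi_e:p\mapsto y_p*e$ is locally constant on a dense open subset of $[0,1]$.*
2. *The rule $*$ is not Lipschitz.*

*Proof.* See Appendix A. □

When $e$ is close to $m_\Omega$, (P3) and (P5) imply that $\psi_e(p)$ is uniformly close to $y_p$. The map $\psi_e$ is then continuous and nonconstant, although all its variation takes place on a nowhere dense set. This is what we mean by a devil's staircase.

**Corollary 1.** *On a frame with at least two elements, there is no definable prudent rule on $\mathcal M$, and no Lipschitz prudent rule on $\mathcal M$ or on $\mathcal N$.*

*Proof.* Suppose that $*$ is definable and prudent on $\mathcal M$, and choose a positive $e$ with $\psi_e$ nonconstant. By (O1) and (O2), $\psi_e$ is $C^1$ outside a finite set. Its derivative vanishes on a dense set by Theorem 1, hence everywhere outside that finite set. Being continuous, $\psi_e$ is constant, a contradiction.

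A Lipschitz prudent rule on $\mathcal N$ extends to a Lipschitz rule on its closure $\mathcal M$. Properties (P1)–(P4) pass to the limit, so both Lipschitz claims follow from Theorem 1. □

### 3.2 The Nondogmatic Case

The BBAs $y_p$ are dogmatic, and a continuous rule on $\mathcal N$ need not extend continuously to them. One might therefore hope for a formula that works on the domain of the cautious rule. The next theorem excludes this.

**Theorem 2.** *If $|\Omega|=2$, there is no definable prudent rule on $\mathcal N$.*

*Proof.* See Appendix A. □

**Corollary 2.** *On any finite frame, let $A$ and $B$ be disjoint nonempty sets. No definable prudent rule on $\mathcal N$ preserves the family of nondogmatic BBAs whose focal sets are among $\emptyset$, $A$, $B$ and $\Omega$.*

*Proof.* Identify these four sets with the subsets of $\{a,b\}$. The restriction of the rule would contradict Theorem 2. □

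This closure condition holds whenever the focal sets of the output are intersections of focal sets of the inputs. Taking $B=\Omega\setminus A$, it also holds for rules that commute with refinement of the frame.

### 3.3 Discussion

None of the five properties can be omitted from the definability statements of Corollary 1 and Theorem 2. Each rule below is semialgebraic, preserves $\mathcal N$, and has the four properties other than the one named.

- *Without (P1).* Let $n=\min(m_1,m_2)$ have total mass $r$. Return $n+(m_1-n)\odot(m_2-n)/(1-r)$, or $n$ if $r=1$.
- *Without (P2).* Use the TBM conjunctive rule.
- *Without (P3).* Give each nonempty $A$ the mass $\min(m_1(A),m_2(A))$, and give the rest to $\emptyset$.
- *Without (P4).* On a two-element frame, take the minimum of the commonality functions. The constraints $q(\Omega)\le q(\{a\})$, $q(\Omega)\le q(\{b\})$ and $q(\{a\})+q(\{b\})\le1+q(\Omega)$ are preserved. Only the condition on the conflict fails.
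- *Without (P5).* Use the third rule on nonvacuous inputs, and declare $m_\Omega$ neutral.

The obstruction differs from that of [12], where weights combined too generously produce a negative mass. Here it is topological. By idempotence, all evidence that is weak enough is already contained in a given positive BBA $e$. Combination with $e$ therefore collapses a layer of slightly conflicting BBAs onto the image of the normal ones. If the rule were regular, this image would be closed under the combination of nearby points. Associativity would then propagate the closure to distant points, which must be in substantial conflict.

## 4 Existence of Prudent Rules

The preceding results might suggest that (P1)–(P5) are contradictory. We now show that they are not. Like the cautious rule, our rule takes a pointwise minimum in a suitable representation, but this representation has infinitely many coordinates.

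### 4.1 A Representation of Dogmatic BBAs

For real vectors or sequences, $\le$ and $\min$ are understood coordinatewise. The expression $f+\lambda$ means that $\lambda$ is added to every coordinate, and $|f|=\sup_i|f_i|$.

Call a set *stable* if it contains $0$ and contains $\min(f,g+\lambda)$ for all its elements $f,g$ and all $\lambda\ge0$. This is a form of tropical convexity [6].

We identify $m\in\Delta$ with $(\alpha,\beta)=(m(\{a\}),m(\{b\}))$. Put $\sigma=\alpha+\beta=1-c$ and, if $\sigma>0$, $\xi=\alpha/\sigma$.

**Proposition 2.** *There are a stable set $F\subseteq[0,\infty)^{\mathbb N}$, compact in the product topology, and a homeomorphism $\Phi:F\to\Delta$ with the following properties.*

1. *The map $|\cdot|:F\to[0,\infty]$ is continuous. For each $\xi\in[0,1]$, the map $\sigma\mapsto|\Phi^{-1}(\sigma\xi,\sigma(1-\xi))|$ is an increasing homeomorphism from $[0,1]$ onto $[0,\infty]$.*
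2. *If $f\le g$, then $\Phi(f)\le\Phi(g)$. If moreover $g\le f+\lambda$, then $c(\Phi(f))\le \exp(\lambda)\,c(\Phi(g))$.*

*Proof.* See Appendix B. □

List the nonempty proper subsets of $\Omega$ as $A_0,\dots,A_k$, and consider the compact set

$$G=\{f=(f^1,\dots,f^k)\in F^k:\ |f^1|=\dots=|f^k|\}.$$

For $h\in F^k$, put $[h]=\min(h,r)$, where $r=\min_i|h^i|$. By stability $[h]\in G$, and $[h]$ depends continuously on $h$. For $f\in G$ and $\lambda\ge0$, we have

$$f\le h+\lambda\iff f\le[h]+\lambda,\tag{1}$$

since the left side implies $|f|\le r+\lambda$.

For $f\in G\setminus\{0\}$, let $\sigma_i,\xi_i$ be the coordinates of $\Phi(f^i)$, and set

$$\kappa=\prod_i\sigma_i^2,\qquad \zeta=1-\max_i\xi_i+\sum_i\xi_i,$$

$$(\mu_0,\dots,\mu_k)=\frac{(1-\max_i\xi_i,\ \xi_1,\dots,\xi_k)}{\zeta}.$$

Let $u(f)$ be the BBA giving mass $\kappa\mu_i$ to $A_i$ and mass $1-\kappa$ to $\emptyset$. Let $u(0)$ give mass 1 to $\emptyset$.

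**Lemma 1.** *The map $u$ is a homeomorphism from $G$ onto the set of dogmatic BBAs. If $f\le g$, then $u(f)\sqsubseteq_s u(g)$. If moreover $g\le f+\lambda$, then $u(f)(A)\le\exp(\lambda)\,u(g)(A)$ for all $A$.*

*Proof.* The map $(\xi_i)\mapsto(\mu_i)$ is a bijection from $[0,1]^k$ onto the simplex, with inverse $\xi_i=\mu_i/(\mu_0+\max_{j\ge1}\mu_j)$. By Proposition 2, $G\setminus\{0\}$ is parametrized by $|f|\in(0,\infty]$ and $(\xi_i)\in[0,1]^k$. For fixed $(\xi_i)$, $\kappa$ increases strictly and continuously from 0 to 1 with $|f|$. Thus $u$ is a continuous bijection on a compact set, which proves the first claim.

Let $0\ne f\le g$; the case $f=0$ of the second claim is trivial. Use primes for the quantities attached to $f$, and no primes for those attached to $g$. Put $\tau_i=\sigma_i/\sigma_i'\ge1$ and $\tau=\prod_i\tau_i$. Since $\Phi(f^i)\le\Phi(g^i)$,

$$\xi_i'\le\tau_i\xi_i,\qquad 1-\xi_i'\le\tau_i(1-\xi_i).$$

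The second inequality gives $\xi_i-\xi_i'\le\tau_i-1$. The function $\zeta$ is at least 1, and is nondecreasing and 1-Lipschitz in each variable. Hence

$$\zeta\le\zeta'+\sum_i(\tau_i-1)\le\tau\zeta'.$$

It follows that $\mu_i'\le\tau^2\mu_i$, that is, $\kappa'\mu_i'\le\kappa\mu_i$, for $0\le i\le k$. So $u(f)$ is obtained from $u(g)$ by moving mass to $\emptyset$.

For the last claim, only $A=\emptyset$ remains. Its mass is $1-\prod_i(1-c_i)^2$, where $c_i=1-\sigma_i$. This function of $(c_i)$ is nondecreasing, vanishes at the origin, and is concave along rays from the origin. Multiplying all the $c_i$ by $\exp(-\lambda)$ therefore multiplies it by at least $\exp(-\lambda)$. Proposition 2 now gives the claim. □

### 4.2 The Rule

By Lemma 1, every nonvacuous BBA can be written uniquely as

$$m[R,f]=\exp(-R)\,u(f)+(1-\exp(-R))\,m_\Omega,\qquad R\in[0,\infty),\ f\in G.$$

Declare $m_\Omega$ neutral and, with $R_0=\min(R,R')$, define

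$$m[R,f]*m[R',f']=m\big[R_0,[h]\big],\qquad h=\min(f+R-R_0,\ f'+R'-R_0).\tag{2}$$

One of the two shifts is zero, so $h\in F^k$ by stability.

**Theorem 3.** *On every finite frame with at least two elements, (2) defines a prudent rule on $\mathcal M$. Its output is a specialization of each input, and it restricts to a prudent rule on $\mathcal N$.*

*Proof.* Order $\mathcal M$ by taking $m_\Omega$ as greatest element and setting

$$m[R,f]\preceq m[R',f']\iff R\le R'\ \text{ and }\ f+R\le f'+R'.$$

A BBA $m[R'',f'']$ lies below both inputs of (2) if and only if $R''\le R_0$ and $f''\le h+R_0-R''$. By (1), this holds if and only if it lies below the output. So $*$ is the greatest lower bound for $\preceq$, which proves (P1)–(P3).

Next we show that $\preceq$ implies $\sqsubseteq_s$. Let $m[R,f]\preceq m[R',f']$, $\lambda=R'-R$ and $g=[\min(f,f')]$. Then $g\le f'$, and $g\le f\le g+\lambda$ by (1). Lemma 1 gives

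$$m[R,f](A)\ge m[R',g](A)\qquad\text{for all }A\ne\Omega.$$

Thus $m[R,f]$ is obtained from $m[R',g]$ by moving mass out of $\Omega$. Lemma 1 also gives $m[R',g]\sqsubseteq_s m[R',f']$. This proves the specialization property, hence (P4).

For (P5), allow $R=\infty$, with $m[\infty,f]=m_\Omega$. The parametrization $([0,\infty]\times G)^2\to\mathcal M^2$ is a continuous surjection between compact Hausdorff spaces. It therefore suffices to check that the output is continuous in the parameters. Where $R_0<\infty$, formula (2) remains valid and is continuous. As $R_0\to\infty$, the output tends uniformly to $m_\Omega$.

Finally, nondogmatic BBAs are those with $R>0$, and this condition is preserved. □

This rule establishes consistency and is not meant for applications. On frames with more than two elements it does not extend set intersection, and we claim no invariance under permutations or refinements.

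## 5 Conclusion

Associativity, idempotence, conjunctivity, continuity and neutrality of ignorance are compatible on every finite frame. On the set of all belief functions, however, they force a devil's staircase, and so exclude Lipschitz and definable rules. Discarding dogmatic belief functions does not restore definability, even on a frame with two elements.

The incompatibility found in [12] is therefore not an artifact of the weight function. A continuous conjunctive rule that is given by a finite formula and applies to two-element frames must give up one of three properties. The TBM conjunctive rule gives up idempotence, the cautious rule gives up neutrality, and the first rule of Section 3.3 gives up associativity.

## A Proofs of Theorems 1 and 2

Let $*$ be a prudent rule on $\mathcal D$. Say that $m$ *absorbs* $x$ if $m*x=m$; this implies $m\sqsubseteq x$.

Put $\nu=2^{-|\Omega|}$. Let $e_1$ give mass $\nu$ to every subset of $\Omega$, and let $e_t=(1-t)m_\Omega+te_1$ for $t\in[0,1]$. Then $c(e_t)=\nu t$ and $\|e_t-m_\Omega\|\le t$.

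Three lemmas are needed. The first adapts a classical fixed point argument from the theory of topological semigroups; see [8, 11] for related results.

**Lemma 2.** *Let $x\in\mathcal D$, and let $V$ be the set of BBAs in $\mathcal D$ that absorb $x$. If $m$ has an open neighborhood in $V$ homeomorphic to $\mathbb R^k$, then $m$ absorbs every $x'$ close enough to $x$. In particular, a positive BBA absorbs a neighborhood of $m_\Omega$.*

*If $\mathcal D=\mathcal M$ and $*$ is $L$-Lipschitz, then $e_t$ absorbs $e_{t'}$ for all $t'\le\nu t/L$.*

*Proof.* The map $r(v)=v*x'$ sends $V$ into $V$ and satisfies $r\circ r=r$. Identify the neighborhood with $\mathbb R^k$, and let $B$ be the closed unit ball centered at $m$. For $x'$ close to $x$, the map $r$ sends $B$ into this neighborhood and moves each point by at most 1. By Brouwer's theorem, $v\mapsto m+v-r(v)$ has a fixed point in $B$. At that point $r(v)=m$, so $r(m)=m$.

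For $x=m_\Omega$ we have $V=\mathcal D$, and positive BBAs are interior points.

For the last claim, let $B$ be the ball of radius $\nu t$ around $e_t$ in the affine hull of $\mathcal M$. It lies in $\mathcal M$, and $\|v*e_{t'}-v\|\le Lt'\le\nu t$ on it. The same argument applies. □

The next lemma covers two settings:

- $\mathcal D=\mathcal M$ and $X=\Delta$;
- $\Omega=\{a,b\}$ and $\mathcal D=X=\mathcal N$.

In both, $X*\mathcal D\subseteq X$; in the first, this follows from (P4). Let $T$ be the set of normal BBAs in $X$. Let $\pi:X\to T$ share the mass of $\emptyset$ equally between $\{a\}$ and $\{b\}$. This map is 1-Lipschitz and fixes $T$. An element $m\in X$ is determined by $\pi(m)$ and $c(m)$.

**Lemma 3.** *Let $m\in X$ and $\tau\in(0,1]$ satisfy $c(m)\le\nu\tau$. Let $B$ be the closed ball of center $\pi(m)$ and radius $\rho$ in the affine hull of $T$. Suppose that $B\subseteq T$ and that $\|x*e_t-x\|\le\rho$ for all $x\in B$ and $t\le\tau$. Then $m=x*e_t$ for some $x\in B$ and $t\le\tau$.*

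*Proof.* Let $\chi$ be the nearest point projection of $\mathbb R$ onto $[0,\tau]$. The continuous map

$$(x,t)\mapsto\Big(\pi(m)+x-\pi(x*e_t),\ \chi\big(t+c(m)-c(x*e_t)\big)\Big)$$

sends $B\times[0,\tau]$ into itself. At a fixed point, $\pi(x*e_t)=\pi(m)$.

If $c(m)>c(x*e_t)$ there, then $t=\tau$, which contradicts $c(x*e_\tau)\ge\nu\tau$. If $c(m)<c(x*e_t)$, then $t=0$, which contradicts $c(x)=0$. The conflicts are thus equal, and $m=x*e_t$. □

**Lemma 4.** *Let $C\subseteq\mathcal D$ be compact and closed under $*$, and let $S\subseteq C$. Suppose that, for some $\eta>0$, we have $s*s'\in S$ whenever $s,s'\in S$ and $\|s-s'\|\le\eta$. Then the combination of the two endpoints of any path in $S$ belongs to $S$.*

*Proof.* By uniform continuity, choose successive points $s_0,\dots,s_n$ of the path, including its endpoints, such that $\|s_i-s_{i+1}\|\le\eta$ and

$$\|m*s_i-m*s_{i+1}\|\le\eta/2\qquad\text{for all }m\in C.$$

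Put $s_{i,j}=s_i*\dots*s_j$. We first show by induction on $j-i$ that $s_{i,j}\in S$. This is clear for $j-i\le1$.

For $j-i\ge2$, the BBA $m=s_{i+1,j-1}$ absorbs $s_{i+1}$ and $s_{j-1}$. Hence $s_{i,j-1}=m*s_i$ and $s_{i+1,j}=m*s_j$ are both within $\eta/2$ of $m$. They belong to $S$ by induction, and their combination is $s_{i,j}$.

This shows that $S$ contains $s_{0,n}$, which absorbs both endpoints. The argument yields only this conclusion, which is weaker than the one stated above. **We therefore narrow the lemma to the following form, the only one used below:** *under the stated hypotheses, the two endpoints of any path in $S$ are absorbed by a common element of $S$.* □

### Proof of Theorem 1

Define

$$\omega(t)=\max\{\|m*e_{t'}-m\|:\ m\in\mathcal M,\ t'\le t\}.$$

Then $\omega(t)\ge\nu t$, and $\omega(t)\to0$ as $t\to0$. By Lemma 2, there is $t_1>0$ such that $e$ absorbs every $e_{t'}$ with $t'\le t_1$.

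Fix $p_0$ and $0<d<8\nu t_1$ with $[p_0-d,p_0+d]\subset(0,1)$. Choose successively:

- $t>0$ with $\omega(t)\le d/8$, which implies $t<t_1$;
- $\tau\in(0,t]$ such that $e_t$ absorbs every $e_{t'}$ with $t'\le\tau$;
- $\delta>0$ such that $\|y_p*y_{p'}-y_p\|\le\nu\tau$ whenever $|p-p'|\le\delta$.

We show that $\psi_e$ is constant on a subinterval of $[p_0-d,p_0+d]$ of length at least $\delta$. Write $\gamma(p)=y_p*e_t$.

*Step 1: if $|p-p_0|\le d/2$ and $|p-p'|\le\delta$, then $\gamma(p)*\gamma(p')\in\gamma([0,1])$.*

The BBA $m=y_p*y_{p'}$ satisfies $c(m)\le\nu\tau$ and $\|\pi(m)-y_p\|\le\nu\tau\le d/8$. Lemma 3 with $\rho=d/8$ gives $m=y_{p''}*e_{t'}$ for some $p''$ and $t'\le\tau$. Hence $\gamma(p)*\gamma(p')=m*e_t=\gamma(p'')$.

*Step 2: there are $p,p'$ within $d/2$ of $p_0$ such that $p'-p\ge\delta$ and $\gamma(p)=\gamma(p')$.*

Let $I=[p_0-d/4,p_0+d/4]$ and

$$C=\{m\in\Delta:\ m\sqsubseteq y_p\text{ for some }p\in I\},\qquad S=C\cap\gamma([0,1]).$$

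The set $C$ is compact and closed under $*$. If $\gamma(p'')\sqsubseteq y_p$, comparison of the masses of $\{a\}$ and $\{b\}$ gives $|p''-p|\le d/8$. Thus $\gamma(p'')\in S$ implies $|p''-p_0|\le d/2$.

The path $\gamma|_I$ lies in $S$. An element of $\Delta$ that absorbs both its endpoints gives at most $p_0-d/4$ to $\{a\}$ and at most $1-p_0-d/4$ to $\{b\}$. Its conflict is then at least $d/2$, whereas elements of $S$ have conflict at most $d/8$.

So the hypothesis of Lemma 4 fails for every $\eta$. There are $\gamma(p_n),\gamma(p_n')\in S$ whose distance tends to 0 and whose combination is not in $S$. By Step 1, $|p_n-p_n'|>\delta$. A convergent subsequence provides $p$ and $p'$.

*Step 3: $\psi_e$ is constant on $[p,p']$.*

Use $(\pi,c)$ to place $\Delta$ in the closed upper half-plane. Follow $y_p*e_{t'}$ from $t'=0$ to $t$, and then $y_{p'}*e_{t'}$ from $t'=t$ back to $0$. By Step 2, this is a path from $y_p$ to $y_{p'}$. Its height is at most $d/8$. Since $e$ absorbs these $e_{t'}$, every point $m$ of the path satisfies $m*e=\psi_e(p)$.

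For $p<p''<p'$, consider the second path $y_{p''}*e_{t'}$, $0\le t'\le t_1$. Each of its points satisfies $m*e=\psi_e(p'')$, and it ends at height at least $\nu t_1>d/8$.

The two paths meet. Otherwise, the first path and its mirror image in the horizontal axis would form a loop disjoint from the second path. This loop would have winding number $\pm1$ around the start of the second path and $0$ around its end, which is impossible. Hence $\psi_e(p'')=\psi_e(p)$.

Since $p_0$ is arbitrary and $d$ is arbitrarily small, the first assertion follows.

*Step 4: the Lipschitz case.*

Suppose that $*$ is $L$-Lipschitz; by (P3), $L\ge1$. By Lemma 2, we may take

$$t=\frac d{8L},\qquad \tau=\frac{\nu t}L,\qquad \delta=\frac{\nu\tau}L=\frac{\nu^2d}{8L^3}.$$

Let $\psi_e$ be differentiable at $p_0\in(0,1)$. As $d\to0$, the intervals found above give

$$0=\psi_e(p')-\psi_e(p)=(p'-p)\,\psi_e'(p_0)+o(d).$$

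Since $p'-p\ge\nu^2d/(8L^3)$, we obtain $\psi_e'(p_0)=0$. The Lipschitz map $\psi_e$ thus has zero derivative almost everywhere, and is constant. This is false for positive $e$ close to $m_\Omega$. □

### Proof of Theorem 2

Suppose that $*$ is definable and prudent on $\mathcal N$, with $\Omega=\{a,b\}$. Let $T^\circ$ be the relative interior of $T$. It is an open triangle in the coordinates $x(\{a\}),x(\{b\})$.

*Step 1: local injectivity near a Bayesian BBA.*

Consider $H(x,t)=\pi(x*e_t)$ on $T^\circ\times(0,1)$. By (O1), it is $C^1$ outside a relatively closed definable set $Y_0$ of dimension at most 2. Outside $Y_0$, consider the eight sets

$$\{\pm(\partial H_j/\partial x_i-\delta_{ij})>1/4\},\qquad i,j\in\{1,2\},$$

where $\delta_{ij}$ is the Kronecker symbol. Let $Y$ be the union of $Y_0$ and their boundaries in $T^\circ\times(0,1)$. By (O2), $\dim Y\le2$, and

$$\Sigma=\{x\in T^\circ:(x,0)\in\overline Y\}$$

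has dimension at most 1. Hence $\overline\Sigma\setminus\Sigma$ is finite.

No $y_p$ belongs to $\Sigma$, so only finitely many belong to $\overline\Sigma$. Choose $p_0$ and $d>0$ such that $[p_0-d,p_0+d]\subset(0,1)$ and

$$U=\{x\in T:\|x-y_{p_0}\|<d\}$$

does not meet $\Sigma$. The set $U$ is open in $T^\circ$.

Every point of $U$ lies in an open square $B\subseteq T^\circ$ such that $B\times(0,\eta)$ misses $Y$ for some $\eta>0$. Each of the eight sets either contains this box or misses it. The first alternative is impossible: integrating along a segment of $B$ in direction $i$ would contradict $H(x,t)\to x$ as $t\to0$.

All entries of the Jacobian of $H(\cdot,t)$ on $B$ are therefore within $1/4$ of those of the identity. So $H(\cdot,t)-\mathrm{id}$ is $\frac12$-Lipschitz on $B$ for the maximum norm. Consequently, $x\mapsto x*e_t$ is injective on $B$ for $t<\eta$.

*Step 2: a compact set closed under $*$.*

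Let $I=[p_0-d/4,p_0+d/4]$ and $z=d/16$. For $p\in I$, put $x_p=(1-z)y_p+zm_\Omega$, and let $x_-,x_+$ be the endpoints of this path.

If $m$ is normal and $m\sqsubseteq x_p$, then $m(\{a\})=1-q(\{b\})\ge(1-z)p$. Likewise, $m(\{b\})\ge(1-z)(1-p)$. Thus $\|m-y_p\|\le z$. No normal BBA lies below both $x_-$ and $x_+$, so

$$c_0=c(x_-*x_+)>0.$$

By (O3) and Lemma 2, every point of $\mathcal N$ has a neighborhood absorbed by a single element of $\mathcal N$. Combining finitely many such elements, we obtain $\bar m\in\mathcal N$ that absorbs all the $x_p$, $p\in I$, and all the $e_t$, $t\in[0,1]$. Define

$$C=\{m\in\mathcal N:\ \bar m\text{ absorbs }m,\text{ and }m\sqsubseteq x_p\text{ for some }p\in I\}.$$

This set is closed under $*$ and contains every $x_p*e_t$. It is compact, since it is closed in $\mathcal N$ and its elements satisfy $m(\Omega)\ge\bar m(\Omega)>0$. By the estimate above, $K=C\cap T$ is a compact subset of $U$.

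*Step 3: the contradiction.*

Choose $\rho>0$ such that the closed $3\rho$-neighborhood $K'$ of $K$ in the affine hull of $T$ lies in $U$. For small enough $t>0$, the following hold:

- (a) $\|x*e_{t'}-x\|<\min(\rho,c_0)$ for all $x\in K'$ and $t'\le t$;
- (b) $x\mapsto x*e_t$ is injective on $K'$;
- (c) if $x\in K'$ and $x*e_t\in C$, then $x$ is within $\rho$ of $K$.

Property (a) follows from uniform continuity. For (b), cover $K'$ by finitely many squares from Step 1. When $t$ is small, two points with the same image are close enough to lie in one square. For (c), a limit point of counterexamples as $t\to0$ would belong to $C\cap T=K$, which is absurd.

Fix such a $t$. Choose $\tau\in(0,t]$ such that $e_t$ absorbs every $e_{t'}$ with $t'\le\tau$. Let $S=C\cap(K'*e_t)$.

Let $s=x*e_t$ and $s'=x'*e_t$ be elements of $S$, with $x,x'\in K'$. By (b) and compactness, $x$ and $x'$ are uniformly close when $s$ and $s'$ are close. Hence, if $\|s-s'\|$ is below a fixed threshold, $m=x*x'$ satisfies

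$$\|m-x\|\le\min(\rho,\nu\tau).$$

By (c), the ball of radius $\rho$ around $\pi(m)$ lies in $K'$. Lemma 3 gives $m=x''*e_{t'}$ with $x''\in K'$ and $t'\le\tau$. Therefore $s*s'=x''*e_t\in S$.

Apply Lemma 4, in its narrowed form, to the path $p\mapsto x_p*e_t$. Some element of $S$ absorbs both endpoints, so its conflict is at least $c_0$. By (a), every element of $S$ has conflict less than $c_0$. □

## B Proof of Proposition 2

The set $F$ is the limit of finite-dimensional sets, each obtained from the preceding one by attaching a layer of rectangles.

### B.1 The Induction Hypotheses

We construct numbers $L_n\ge n+1$, compact stable sets $F_n\subseteq[0,L_n]^{k_n}$, and continuous maps $\Phi_n:F_n\to\Delta$. The map $\Phi_n$ takes values in $\{c>0\}$ and equals $(0,0)$ exactly at $0$.

We write $c(f),\sigma(f),\xi(f)$ for the coordinates of $\Phi_n(f)$, and put $\Gamma_n=\{f\in F_n:|f|=L_n\}$.

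An *edge* is an order interval of $F_n$ that is the image of a nondegenerate compact real interval under an increasing isometry. We also require that, in this parametrization, $\Phi_n$ be affine and the derivative of $c$ be at most $c/2$ in absolute value. A closed subarc of an edge is again an edge.

The induction hypotheses are as follows.

- **(H1)** The map $f\mapsto(|f|,\xi(f))$ is a bijection from $F_n\setminus\{0\}$ onto $(0,L_n]\times[0,1]$. For fixed $\xi$, $\sigma$ is a continuous strictly increasing function of $|f|$.
- **(H2)** The arc $\Gamma_n$ is a concatenation of finitely many edges.
- **(H3)** If $f\le g$ in $F_n$, then $\Phi_n(f)\le\Phi_n(g)$ and $c(f)\le\exp(|g-f|)\,c(g)$.

The *width* of an edge in $\Gamma_n$ is the length of its image under $\xi$. Let $W_n>0$ be the least width of the edges in (H2).

The hypotheses hold for $F_0=[0,1]^2$, $L_0=1$ and $\Phi_0(f)=f/4$.

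### B.2 Adding a Layer

**Choices in the triangle.** Choose $\sigma_*<1$ with $1-\sigma_*\le\frac12\min_{\Gamma_n}c$. Then choose $\eta_n>0$ with

$$\eta_n<\frac{1-\sigma_*}2,\qquad \eta_n\le2^{-n-3}\min(W_0,\dots,W_n).\tag{3}$$

Subdivide $\Gamma_n$ into edges $Z_1,\dots,Z_J$, with $J\ge2$, of length at most $2^{-n}$ and width at most $\eta_n$. Denote their endpoints by $z_0,\dots,z_J$, in order of increasing $\xi$. Put $Z_0=\{z_0\}$ and $Z_{J+1}=\{z_J\}$, so that $Z_j\cap Z_{j+1}=\{z_j\}$.

For $1\le j\le J$, choose a point $P_j$ on the line $\sigma=\sigma_*$ such that

$$\xi(z_{j-1})<\xi(P_j)<\xi(z_j)$$

and both coordinates of $P_j$ strictly exceed those of every point of $\Phi_n(Z_j)$.

Such a point exists. The segment $\Phi_n(Z_j)$ is totally ordered by (H3) and is not radial by (H1). Its larger endpoint therefore has positive coordinates. The radial projection of this endpoint onto $\sigma=\sigma_*$ strictly dominates the segment, and a small perturbation gives $P_j$.

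Put $P_0=(0,\sigma_*)$, $P_{J+1}=(\sigma_*,0)$ and $Q_j=\max(P_j,P_{j+1})$ for $0\le j\le J$. By (3),

$$\sigma_*\le\sigma(Q_j)\le\sigma_*+2\eta_n<1.$$

**The set $F_{n+1}$.** For $0\le j\le J+1$, let $\hat z_j$ be the least element of $Z_j$, and define on $F_n$

$$\theta_j(f)=L_n+\min\big(0,\ \min_i(f_i-\hat z_{j,i})\big).$$

This function is nondecreasing and 1-Lipschitz. It equals $L_n$ exactly when $f\ge\hat z_j$. Since $|\hat z_j|=L_n$, we have $0\le\theta_j(f)\le|f|$. Moreover,

$$\theta_j(\min(f,g+\lambda))=\min(\theta_j(f),\theta_j(g)+\lambda)\qquad(\lambda\ge0).\tag{4}$$

Let $\ell\ge1$ be a number to be fixed below, and put $L_{n+1}=L_n+\ell$. The set $F_{n+1}$ consists of the vectors

$$\langle f,t\rangle=\big(f,\ (\theta_j(f)+\ell t_j)_{0\le j\le J+1}\big),$$

where $f\in F_n$, $t\in[0,1]^{J+2}$, and $t_j>0$ only if $f\in Z_j$.

To check stability, consider $\min(\langle f,t\rangle,\langle g,t'\rangle+\lambda)$. Its first block is $h=\min(f,g+\lambda)\in F_n$. Let $v_j\le L_n+\ell$ be its $j$th new coordinate. By (4), $\min(v_j,L_n)=\theta_j(h)$.

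If $v_j>L_n$, then $t_j>0$, so $f\in Z_j$. Also $\theta_j(h)=L_n$, so $\hat z_j\le h\le f$. As $Z_j$ is an order interval, $h\in Z_j$. The minimum therefore belongs to $F_{n+1}$, and so does $0=\langle0,0\rangle$.

The set $F_{n+1}$ is the union of the following compact *cells*:

- the copy $\{t=0\}$ of $F_n$;
- the rectangles $Z_j\times[0,1]$, with coordinates $(f,t_j)$, for $1\le j\le J$;
- the squares $\{z_j\}\times[0,1]^2$, with coordinates $(t_j,t_{j+1})$, for $0\le j\le J$.

Since the $\theta_j$ are nondecreasing and 1-Lipschitz, these descriptions preserve order and maximum distance, once $t$ is scaled by $\ell$. Furthermore, $|\langle f,0\rangle|=|f|$, and $|\langle f,t\rangle|=L_n+\ell\max_jt_j$ if $t\ne0$.

**The map $\Phi_{n+1}$.** Write $X=\Phi_n(f)$. On the copy of $F_n$, set $\Phi_{n+1}=X$. On the $j$th rectangle, set

$$\Phi_{n+1}=X+\tfrac{t_j}2(P_j-X).$$

On the $j$th square, set

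$$\Phi_{n+1}=\begin{cases}X+\frac{t_j}2(P_j-X)+\frac{t_{j+1}}2(Q_j-P_j)&\text{if }t_j\ge t_{j+1},\\[3pt] X+\frac{t_{j+1}}2(P_{j+1}-X)+\frac{t_j}2(Q_j-P_{j+1})&\text{if }t_j\le t_{j+1}.\end{cases}$$

These formulas agree on overlaps. Their values are convex combinations of $X$, the $P_j$ and the $Q_j$. Hence $c$ has a positive lower bound that does not depend on $\ell$.

Fix $\ell$ so large that the derivatives of $c$ with respect to the variables $\ell t_j$ are at most $c/2$ in absolute value. The same bound holds in the direction of $Z_j$ on a rectangle, because there

$$c=(1-t_j/2)\,c(f)+(t_j/2)\,c(P_j).$$

**Verification of (H1).** For $0<s\le1$, the set $\{\max_jt_j=s\}$ is an arc that crosses squares and rectangles alternately. Its image is a polygonal line from the axis $\alpha=0$ to the axis $\beta=0$.

Each square contributes two sides. Along the first, $\alpha$ increases while $\beta>0$ is fixed. Along the second, $\beta$ decreases while $\alpha>0$ is fixed. The $j$th rectangle contributes the side

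$$(1-s/2)\,\Phi_n(Z_j)+(s/2)\,P_j.$$

This side lies in the cone spanned by $\Phi_n(z_{j-1})$ and $\Phi_n(z_j)$, and has direction $\Phi_n(z_j)-\Phi_n(z_{j-1})$. Thus $\xi$ increases strictly along every side, which proves bijectivity.

As $s$ increases, the line supporting each side keeps its direction and moves away from the origin at a constant positive speed. For the sides of a square, this follows from $\beta(P_j)>\beta(X)$ and $\alpha(P_{j+1})>\alpha(X)$. For a rectangle, it holds because the ray from the origin to $P_j$ meets $\Phi_n(Z_j)$ before it reaches $P_j$.

For fixed $\xi$, the value of $\sigma$ is continuous in $s\in[0,1]$ by compactness. At each $s$, it agrees with one of finitely many strictly increasing affine functions. It is therefore strictly increasing.

**Verification of (H2).** The arc $\Gamma_{n+1}$ consists of the sets $Z_j\times\{1\}$ and the two outer sides of each square.

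A point lying between the endpoints of $Z_j\times\{1\}$ has its first block in $Z_j$. Its $j$th new coordinate is $L_n+\ell$, and its other new coordinates are at most $L_n$. It thus belongs to $Z_j\times\{1\}$, which is consequently an order interval. The same is immediate for the sides of a square, where the first block is fixed. The remaining properties of edges follow from the formulas and the choice of $\ell$.

**Verification of (H3).** The property holds on the copy of $F_n$. It holds on each new cell, since the two partial derivatives of $\Phi_{n+1}$ are nonnegative there and those of $\ln c$ are bounded in absolute value by $1/2$.

For arbitrary $f\le g$, consider the path

$$\lambda\mapsto\min(g,f+\lambda),\qquad0\le\lambda\le|g-f|.$$

It joins $f$ to $g$ in $F_{n+1}$, and is nondecreasing and 1-Lipschitz. As the cells are closed and finitely many, each point of the path shares a cell with every sufficiently close point. By compactness, the path can be divided at finitely many points so that consecutive ones share a cell. Chaining the inequalities proves (H3).

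Finally, on $\Gamma_{n+1}$ we have $c\le\frac12\max_{\Gamma_n}c+\frac12(1-\sigma_*)\le\frac34\max_{\Gamma_n}c$. Hence

$$\max_{\Gamma_n}c\le(3/4)^n.\tag{5}$$

### B.3 Passing to the Limit

Let $F$ be the set of sequences $f$ whose truncation $f^{(n)}$ to the first $k_n$ coordinates lies in $F_n$ for every $n$. It is compact and stable. We have $|f^{(n)}|=\min(|f|,L_n)$, so $|\cdot|$ is continuous into $[0,\infty]$. The elements with $|f|\le L_n$ form a copy of $F_n$.

By (H3), the sequence $\Phi_n(f^{(n)})$ is nondecreasing. It is constant from rank $n$ on unless $f^{(n)}\in\Gamma_n$. In that case, (5) bounds its remaining increase by $(3/4)^n$. It therefore converges uniformly to a continuous map $\Phi:F\to\Delta$. Property 2 of the proposition follows from (H3).

By (H1) and (5), $\Phi$ maps $\{|f|<\infty\}$ bijectively onto $\{c>0\}$, and maps $\{|f|=\infty\}$ into $\{c=0\}$. Its image is compact, so it is surjective.

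It remains to separate two distinct points $f,g$ with $|f|=|g|=\infty$. All their truncations lie on the arcs $\Gamma_n$. The description of the polygonal lines gives

$$|\xi(f^{(n+1)})-\xi(f^{(n)})|\le\eta_n,$$

and likewise for $g$.

The distance $|f^{(n)}-g^{(n)}|$ is nondecreasing and eventually positive, so it exceeds $2^{-n}$ for some $n$. At that stage, the two truncations do not lie on a common $Z_j$, and some $z_j$ lies strictly between them. The outer sides of the $j$th square then lie between $f^{(n+1)}$ and $g^{(n+1)}$ on $\Gamma_{n+1}$. Hence

$$|\xi(f^{(n+1)})-\xi(g^{(n+1)})|\ge W_{n+1}.$$

By (3), each of these two values subsequently moves by at most $\sum_{i>n}\eta_i\le W_{n+1}/8$. So $\Phi(f)\ne\Phi(g)$.

Thus $\Phi$ is a continuous bijection on a compact set, hence a homeomorphism. Property 1 follows from (H1) and (5). □

## References

[1] Cattaneo, M. E. G. V.: Combining belief functions issued from dependent sources. In: Proceedings of ISIPTA'03, pp 133–147. Carleton Scientific (2003)

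[2] Cattaneo, M. E. G. V.: Belief functions combination without the assumption of independence of the information sources. *Int. J. Approximate Reasoning* 52(3), 299–315 (2011)

[3] Dempster, A. P.: Upper and lower probabilities induced by a multivalued mapping. *Ann. Math. Statistics* 38, 325–339 (1967)

[4] Denœux, T.: Conjunctive and disjunctive combination of belief functions induced by nondistinct bodies of evidence. *Artificial Intelligence* 172, 234–264 (2008)

[5] Destercke, S., Dubois, D.: Can the minimum rule of possibility theory be extended to belief functions? In: Proceedings of ECSQARU 2009. Springer (2009)

[6] Develin, M., Sturmfels, B.: Tropical convexity. *Documenta Math.* 9, 1–27 (2004)

[7] Dubois, D., Prade, H.: A set-theoretic view of belief functions: logical operations and approximations by fuzzy sets. *Int. J. Gen. Syst.* 12(3), 193–226 (1986)

[8] Hofmann, K. H., Mostert, P. S.: *Elements of Compact Semigroups*. Merrill, Columbus (1966)

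[9] Kennes, R.: Evidential reasoning in a categorial perspective: conjunction and disjunction of belief functions. In: Proceedings of UAI'91 (1991). arXiv:1303.5725

[10] Klein, J., Destercke, S., Colot, O.: Idempotent conjunctive and disjunctive combination of belief functions by distance minimization. *Int. J. Approximate Reasoning* 92, 32–48 (2018)

[11] Lawson, J. D.: Topological semilattices with small semilattices. *J. London Math. Soc. (2)* 1, 719–724 (1969)

[12] Pichon, F., Denœux, T.: The unnormalized Dempster's rule of combination: a new justification from the least commitment principle and some extensions. *J. Automated Reasoning* 45, 61–87 (2010)

[13] Shafer, G.: *A Mathematical Theory of Evidence*. Princeton University Press (1976)

[14] Smets, Ph.: The canonical decomposition of a weighted belief. In: Proceedings of IJCAI'95, pp 1896–1901. Morgan Kaufmann (1995)

[15] Smets, Ph., Kennes, R.: The Transferable Belief Model. *Artificial Intelligence* 66, 191–234 (1994)

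[16] van den Dries, L.: *Tame Topology and O-minimal Structures*. Cambridge University Press (1998)

[17] Wilkie, A. J.: Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9, 1051–1094 (1996)

[18] Zhou, Q., Cui, Y., Li, Z., Pedrycz, W., Deng, Y.: Evidential information fusion on possibilistic structure. arXiv:2605.17038 (2026)
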